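\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SP}{\operatorname{SP}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\wo}{\omega_o}
\newcommand{\ws}{\omega_*}

\title{A Short Proof that Generalized Survey Propagation\\
is Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Maneva, Mossel and
Wainwright: for every $\rho\in[0,1]$, the survey propagation algorithm
$\SP(\rho)$ is belief propagation on a Markov random field over the
partial assignments of a SAT formula. The original proof works out the
general belief propagation equations of this field and then specializes
them. We show that these equations are not needed. A variable that does
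not oppose a clause carries the same weight whether or not the clause
constrains it. The clause update is therefore the probability that a
random set is empty, and this probability is the survey. The argument is
self-contained and applies to every formula and every update schedule.
\end{abstract}

\section{Introduction}

Message-passing algorithms are among the most successful heuristics for
random constraint satisfaction problems. The best known is belief
propagation (BP), which estimates the marginals of a distribution that
factors over a graph~\cite{KFL01}. For random $k$-SAT near the
satisfiability threshold, M\'ezard, Parisi and Zecchina~\cite{MPZ02}
obtained much better results with a different recursion, survey
propagation (SP), which they found by the cavity method.

Maneva, Mossel and Wainwright~\cite{MMW07} related the two algorithms
through a Markov random field (MRF) on assignments in $\{0,1,*\}^n$. In
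this field an unconstrained variable has weight $\wo$ and a star has
weight $\ws$. Their main theorem says that if $\wo+\ws=1$ and the
messages are suitably initialized, then BP on the field is the member
$\SP(\ws)$ of a one-parameter family of survey propagation algorithms.
Most of the work in their proof lies in deriving the BP equations of the
field~\cite[Appendix~B]{MMW07}.

\subsection{Our contributions}

We prove this theorem, for the same field and under the same hypotheses,
without deriving those equations. The proof rests on two observations.

First, the hypothesis on the messages says that each clause message is
the law of a coin. A product of clause messages is then the law of a
random set, and the variable update can be read off without expanding
any product.

Second, a clause needs to know only which of its variables do not oppose
it. This set determines whether each of them is constrained by the
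clause, and when $\wo+\ws=1$ the answer has no effect on the weight. All
three entries of the clause message then come from a single event,
namely that a random set is empty. This replaces three separate
calculations, two of which involve sums over partitions and
inclusion--exclusion.

The theorem itself is not new, and several ingredients have precedents,
listed in Section~\ref{sec:prev}. Our contribution is the direct route
from the definitions to the result for all $\rho$.

\subsection{Organization}

\begin{itemize}
\item Section~\ref{sec:prev} reviews earlier proofs and the ideas that
we take from them.
\item Section~\ref{sec:back} fixes notation and defines the two
algorithms.
\item Section~\ref{sec:mrf} defines the Markov random field and proves
the theorem.
\item Section~\ref{sec:conc} concludes.
\end{itemize}

\subsection{Previous work on survey propagation and belief propagation}
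\label{sec:prev}

The case $\rho=1$ was found independently by Braunstein and
Zecchina~\cite{BZ04}. They pass to a dual factor graph and verify by
cases that an auxiliary transformation intertwines the two recursions.
Later treatments of $\rho=1$ include those of Kroc, Sabharwal and
Selman~\cite{KSS07}, who place three-valued variables on the edges, of
M\'ezard and Montanari~\cite{MM09}, who use an auxiliary model of
warnings, and of Ding, Sly and Sun~\cite{DSS22}, who use a color model.

For general $\rho$, the closest work after~\cite{MMW07} is that of Tu,
Mao and Zhao~\cite{TMZ06,TMZ08}. They simplify the formalism by moving
the field to a Forney graph, and they explain the initialization as a
``state-decoupling'' condition. Their route is again to derive the BP
equations and then reduce them. Chieu and Lee~\cite{CL09} extend the
field to weighted Max-SAT. Other probabilistic derivations of SP and its
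variants are given in~\cite{AGK04,Ortiz07}. A second result
of~\cite{MMW07}, the weight-preserving identity, is treated by Ardila
and Maneva~\cite{AM07} and plays no part here.

We borrow the following ideas. Reading surveys as probabilities of
independent warnings is due to Braunstein, M\'ezard and
Zecchina~\cite{BMZ05}. The three types of states, the masses
$R^s,R^u,R^*$, and the invariant $R^s=R^*$ come from~\cite{MMW07}, where
the invariant is read off from the general equations. The fact that a
non-violating pattern at a clause has exactly one consistent completion
is used, for $\rho=1$, in the entropy calculation
of~\cite[Section~IV]{BZ04}. No result of these papers is assumed below.

\section{Background and problem set-up}
\label{sec:back}

\subsection{Formulas and belief propagation}

\paragraph{Basic notation:}
Fix a CNF formula with variables $V$ and clauses $C$. Let $V(a)$ be the
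set of variables of clause $a$, each occurring once in $a$, and let
$C(j)$ be the set of clauses containing $j$. Clauses may have different
lengths. For $j\in V(a)$, let $s_{a,j}\in\{0,1\}$ be the value of $x_j$
that satisfies $a$, and put $u_{a,j}=1-s_{a,j}$. The other clauses at
$j$ either agree or disagree with $a$:
\[
C^s_a(j)=\{b\in C(j)\setminus\{a\}: s_{b,j}=s_{a,j}\},\qquad
C^u_a(j)=\{b\in C(j): s_{b,j}=u_{a,j}\}.
\]

\paragraph{Belief propagation:}
Suppose that each variable $j$ has a state $z_j$ in a finite set, and
that a configuration has weight
$\prod_j\Psi_j(z_j)\prod_a\Psi_a(z_{V(a)})$. The BP updates are
\begin{align}
M_{j\to a}(z_j)&=\Psi_j(z_j)\prod_{b\in C(j)\setminus\{a\}}
M_{b\to j}(z_j),\label{eq:bpvar}\\
M_{a\to i}(z_i)&\propto\sum_{z_{V(a)\setminus\{i\}}}\Psi_a(z_{V(a)})
\prod_{j\in V(a)\setminus\{i\}}M_{j\to a}(z_j).\label{eq:bpcl}
\end{align}
Messages are non-negative and matter only up to positive factors. A run
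starts from non-zero clause messages, computes all variable messages
from them, and then updates messages according to some schedule.

\subsection{Survey propagation}

For $\rho\in[0,1]$, the algorithm $\SP(\rho)$ starts from numbers
$\eta_{a\to i}\in[0,1]$, called surveys. Its variable update is
\begin{align*}
\Pi^u_{j\to a}&=\Bigl[1-\rho\prod_{b\in C^u_a(j)}(1-\eta_{b\to j})\Bigr]
\prod_{b\in C^s_a(j)}(1-\eta_{b\to j}),\\
\Pi^s_{j\to a}&=\Bigl[1-\prod_{b\in C^s_a(j)}(1-\eta_{b\to j})\Bigr]
\prod_{b\in C^u_a(j)}(1-\eta_{b\to j}),\\
\Pi^*_{j\to a}&=\prod_{b\in C(j)\setminus\{a\}}(1-\eta_{b\to j}),
\end{align*}
and its clause update is
\begin{equation}\label{eq:spcl}
\eta_{a\to i}=\prod_{j\in V(a)\setminus\{i\}}p_{j\to a},
\qquad\text{where}\quad
p_{j\to a}=\frac{\Pi^u_{j\to a}}
{\Pi^u_{j\to a}+\Pi^s_{j\to a}+\Pi^*_{j\to a}}.
\end{equation}

\paragraph{Warnings:}
Given $j$ and $a$, let $W$ be the random subset of $C(j)\setminus\{a\}$
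that contains each $b$ independently with probability $\eta_{b\to j}$.
Each product in the variable update is the probability that $W$ misses
the index set of that product. Hence
\begin{equation}\label{eq:warn}
\Pi^s_{j\to a}+\Pi^*_{j\to a}=\Prob[W\subseteq C^s_a(j)],\qquad
\Pi^u_{j\to a}=\Prob[W\subseteq C^u_a(j)]-\rho\,\Prob[W=\emptyset].
\end{equation}

\section{Markov random fields over partial assignments}
\label{sec:mrf}

We first recall the field of~\cite{MMW07}, and then state and prove the
theorem.

\subsection{Partial assignments and the extended field}

A \emph{partial assignment} is a vector $x\in\{0,1,*\}^V$. Write
\[
N_a=\{j\in V(a): x_j\neq u_{a,j}\}
\]
for the set of variables that do not oppose the clause $a$.

\begin{definition}
The partial assignment $x$ is \emph{valid} for $a$ unless $N_a$ is empty
or consists of a single variable whose value is $*$. The clause $a$
\emph{constrains} $j$ if $N_a=\{j\}$ and $x_j=s_{a,j}$.
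\end{definition}

A \emph{state} of variable $j$ is a pair $z_j=(x_j,P_j)$, where
$x_j\in\{0,1,*\}$ and the \emph{parent set} $P_j$ is any subset of
$\{b\in C(j):x_j=s_{b,j}\}$. In particular, a star has no parents. (The
remaining pairs in the state space of~\cite{MMW07} have weight zero, so
we omit them.)

\paragraph{Variable compatibilities:}
Put $\Psi_j(0,\emptyset)=\Psi_j(1,\emptyset)=\wo$ and
$\Psi_j(*,\emptyset)=\ws$. Put $\Psi_j(x_j,P_j)=1$ whenever
$P_j\neq\emptyset$.

\paragraph{Clause compatibilities:}
Put $\Psi_a=1$ if $x$ is valid for $a$ and, for each $j\in V(a)$, we
have $a\in P_j$ exactly when $a$ constrains $j$. Otherwise put
$\Psi_a=0$.

\medskip
These functions define the \emph{extended MRF}. It gives a valid partial
assignment a factor $\ws$ for each star, and a factor $\wo$ for each
variable in $\{0,1\}$ that no clause constrains.

\subsection{Survey propagation as an instance of belief propagation}

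Relative to a clause $a\in C(j)$, a state of $j$ has \emph{type $s$} if
$a\in P_j$, \emph{type $u$} if $x_j=u_{a,j}$, and \emph{type $*$}
otherwise. The first two cases are disjoint because $a\in P_j$ implies
$x_j=s_{a,j}$. Thus $N_a$ is the set of variables of type $s$ or $*$. In
this language, the definition of $\Psi_a$ reads as follows.

\begin{lemma}\label{lem:rule}
We have $\Psi_a=1$ if and only if $N_a$ consists either of one variable,
of type $s$, or of two or more variables, all of type $*$.
\end{lemma}

\begin{proof}
If $N_a=\emptyset$, then $x$ is invalid. If $N_a=\{j\}$, the definition
asks that $x_j=s_{a,j}$ and $a\in P_j$, which says that $j$ has type
$s$. If $|N_a|\ge2$, then $x$ is valid and $a$ constrains no variable,
so the definition asks that no variable have type $s$.
\end{proof}

In particular, the message~\eqref{eq:bpcl} depends only on the type of
$z_i$. As in~\cite{MMW07}, a clause message is therefore specified,
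initially as well as later, by its three values
$M^s_{a\to i},M^u_{a\to i},M^*_{a\to i}$. For a variable message, let
$R^s_{j\to a},R^u_{j\to a},R^*_{j\to a}$ be the sums of $M_{j\to a}$
over the states of each type.

\begin{theorem}[{Maneva, Mossel and Wainwright~\cite[Theorem~3]{MMW07}}]
\label{thm:main}
Let $\rho\in[0,1]$, and run BP on the extended MRF under two conditions:
\begin{enumerate}
\item[(a)] $\ws=\rho$ and $\wo=1-\rho$;
\item[(b)] initially $M^u_{a\to i}=M^*_{a\to i}$ on every edge.
\end{enumerate}
Normalize clause messages so that $M^s_{a\to i}+M^*_{a\to i}=1$, and run
$\SP(\rho)$ with the same schedule from the initial surveys
$\eta_{a\to i}=M^s_{a\to i}$. Then on all edges and at all times,
\begin{gather}
M^s_{a\to i}=\eta_{a\to i},\qquad
M^u_{a\to i}=M^*_{a\to i}=1-\eta_{a\to i},\label{eq:M}\\
R^u_{j\to a}=\Pi^u_{j\to a},\qquad
R^s_{j\to a}=R^*_{j\to a}=\Pi^s_{j\to a}+\Pi^*_{j\to a}.\label{eq:R}
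\end{gather}
If either run breaks down, both do so at the same update:
\eqref{eq:spcl} divides by zero exactly when \eqref{eq:bpcl} returns the
zero vector.
\end{theorem}

\begin{proof}
By (b), equation~\eqref{eq:M} holds initially. It suffices to show that
a variable update turns \eqref{eq:M} into \eqref{eq:R}, and that a
clause update turns \eqref{eq:R} into \eqref{eq:M}.

\medskip\noindent\emph{From variable $j$ to clause $a$.}
By \eqref{eq:M}, the message $M_{b\to j}(x_j,P_j)$ equals
$\eta_{b\to j}$ if $b\in P_j$, and $1-\eta_{b\to j}$ otherwise. So
\eqref{eq:bpvar} says that
\[
M_{j\to a}(x_j,P_j)=\Psi_j(x_j,P_j)\;\Prob[W=P_j\setminus\{a\}].
\]
We list the states of each type with their weights $\Psi_j$.
\begin{itemize}
\item Type $s$: the states $(s_{a,j},Q\cup\{a\})$ with
$Q\subseteq C^s_a(j)$. Each has weight $1$.
\item Type $*$: the states $(s_{a,j},Q)$ with $Q\subseteq C^s_a(j)$, and
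the state $(*,\emptyset)$. Each has weight $1$, except that the two with
no parents have total weight $\wo+\ws=1$.
\item Type $u$: the states $(u_{a,j},Q)$ with $Q\subseteq C^u_a(j)$.
Each has weight $1$, except that the one with no parents has weight
$1-\rho$.
\end{itemize}
The first two types therefore both have mass
$\Prob[W\subseteq C^s_a(j)]$, and the third has mass
$\Prob[W\subseteq C^u_a(j)]-\rho\,\Prob[W=\emptyset]$. By
\eqref{eq:warn}, this is \eqref{eq:R}.

\medskip\noindent\emph{From clause $a$ to variable $i$.}
Let $J=V(a)\setminus\{i\}$. If a denominator in \eqref{eq:spcl}
vanishes, then by \eqref{eq:R} so does the corresponding message
$M_{j\to a}$, and hence so does \eqref{eq:bpcl}. Otherwise, divide each
$M_{j\to a}$ with $j\in J$ by its denominator. Type $u$ now has mass
$p_{j\to a}$, and \emph{each} of the other two types has mass
$1-p_{j\to a}$.

Fix $z_i$, and group the terms of \eqref{eq:bpcl} with $\Psi_a=1$
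according to the set $T=N_a\cap J$. By Lemma~\ref{lem:rule}, if $z_i$
has type $s$, then only $T=\emptyset$ is allowed. If $z_i$ has type $u$
or $*$, then exactly the non-empty sets $T$ are allowed. For an allowed
$T$, the condition $\Psi_a=1$ amounts to prescribing one type for each
$j\in J$, and that type is $u$ exactly when $j\notin T$. The terms
belonging to $T$ therefore add up to
\begin{equation}\label{eq:T}
\prod_{j\in T}(1-p_{j\to a})\prod_{j\in J\setminus T}p_{j\to a}.
\end{equation}
This is a probability distribution on the subsets of $J$. It gives the
empty set probability $\prod_{j\in J}p_{j\to a}$, which is the updated
survey $\eta_{a\to i}$. The sum in \eqref{eq:bpcl} is thus
$\eta_{a\to i}$ for type $s$, and $1-\eta_{a\to i}$ for types $u$ and
$*$. This vector is non-zero and satisfies \eqref{eq:M}.
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
\item The estimated marginals are read off in the same way. The BP
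estimate at $i$ is
$F_i(x_i)\propto\sum_{P_i}\Psi_i(x_i,P_i)
\prod_{b\in C(i)}M_{b\to i}(x_i,P_i)$.
The product equals $\Prob[W=P_i]$, with $W$ now drawn from all of
$C(i)$. For $v\in\{0,1\}$, let $\pi_v$ be the product of
$1-\eta_{b\to i}$ over the clauses $b\in C(i)$ with $s_{b,i}=v$. Then
\[
\bigl(F_i(0),F_i(1),F_i(*)\bigr)\propto
\bigl((1-\rho\pi_0)\pi_1,\;(1-\rho\pi_1)\pi_0,\;\rho\pi_0\pi_1\bigr).
\]
These are the $\SP(\rho)$ marginals as given
in~\cite[equations (6)--(8)]{TMZ08}. In the arXiv text of~\cite{MMW07},
the factor $\rho$ in the last entry appears in the BP marginal but is
missing from the SP marginal.

\item The proof shows why the weights must sum to one. For general
weights, the list of states gives
$R^*_{j\to a}-R^s_{j\to a}=(\wo+\ws-1)\,\Prob[W=\emptyset]$. The sums for
$M^*_{a\to i}$ and $M^u_{a\to i}$ differ only at singletons $T$, so
before normalization
\[
M^*_{a\to i}-M^u_{a\to i}=\sum_{j\in J}(R^*_{j\to a}-R^s_{j\to a})
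\prod_{l\in J\setminus\{j\}}R^u_{l\to a}.
\]
If $\wo>0$, $J\neq\emptyset$ and all surveys are less than $1$, this has
the sign of $\wo+\ws-1$. Off the line $\wo+\ws=1$, condition (b) is then
lost after one round.

\item The clause step extends to any monotone constraint on literals.
Let $\mathcal A$ be an upward-closed family of subsets of $V(a)$. Put
$\Psi_a=1$ when $N_a\in\mathcal A$ and the variables of type $s$ are
exactly those $j$ with $N_a\setminus\{j\}\notin\mathcal A$, and put
$\Psi_a=0$ otherwise. A clause is the case in which $\mathcal A$
consists of all non-empty sets. Since $N_a$ still prescribes every type,
for $T$ with law \eqref{eq:T} we obtain, up to a common factor,
\[
M^u_{a\to i}=M^*_{a\to i}=\Prob[T\in\mathcal A],\qquad
M^s_{a\to i}=\Prob[T\notin\mathcal A,\ T\cup\{i\}\in\mathcal A].
\]
Monotonicity is used only for $M^*_{a\to i}$, where $T\in\mathcal A$
implies $T\cup\{i\}\in\mathcal A$. So condition (b) is again preserved.
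\end{enumerate}

\section{Conclusion}
\label{sec:conc}

Each hypothesis of Theorem~\ref{thm:main} has one role in the proof.
Condition (b) makes the messages entering a variable into the law of a
random set of warnings. Condition (a) makes the two ways of not opposing
a clause equally heavy, so that the messages entering a clause become
the law of a random set of variables. The survey is the probability that
this second set is empty. The general BP equations of~\cite{MMW07} are
still needed to run the algorithm with other weights or other initial
messages, but the equivalence with survey propagation does not depend on
them.

\end{document}
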